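# A Short Proof of the Error Bound for Dirichlet-Multinomial Network Fusion via Three-Point Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network fusion clusters multivariate count data by penalizing parameter differences along the edges of a graph. Zhao, Zhang, and Lin (2023) gave a nonasymptotic error bound for its convex version, DMNet++, in terms of the connectivity of the graph and its agreement with the target. We give a short proof of that bound, with the same tuning parameter, numerical constants, and form of probability guarantee. The proof adds up one optimality inequality over the three pairs formed by the estimator, the target, and the noiseless solution at half the tuning parameter. The unpenalized component of the estimator then needs no separate analysis, and the bounded differences inequality is the only concentration result quoted. The argument also avoids three gaps in the original proof. Two examples show that independent sampling and convexity, which the original uses implicitly, cannot be dropped.

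*Keywords:* Bounded differences; Convex clustering; Group $L_1$ fusion; Multinomial counts; Nonasymptotic error bound

## 1 Introduction

Convex clustering gives each sample its own parameter and merges the parameters through a fusion penalty. The penalty vanishes on vectors that are constant on each connected component of the network, so it cannot control the noise in those directions. The usual analysis therefore treats the null space of the difference matrix and its complement separately (Tan and Witten, 2015; Wang et al., 2016; Hütter and Rigollet, 2016). Rosen and Xu (2026) give a recent treatment for general connected graphs. These works use squared error loss, under which the two parts of the problem decouple.

Under a likelihood loss the two parts interact. Sadhanala et al. (2022), for instance, control the null space in exponential family trend filtering by a second penalty or by a curvature constraint. For multivariate counts, Zhao, Zhang, and Lin (2023), henceforth ZZL, stated an error bound for DMNet++ on an arbitrary weighted graph. Theirs is the only proof of it that we know. It changes coordinates by a singular value decomposition, bounds the Bregman divergence, analyzes the unpenalized coordinates through a separate stationarity equation, and applies the Hanson–Wright inequality.

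Three of those steps need repair. The Taylor expansion in their equation (24) lacks a factor of $1/2$. The expansion preceding their (26) omits the Hessian block that couples the penalized and unpenalized coordinates. Finally, the cited Hanson–Wright inequality (Rudelson and Vershynin, 2013) requires independent coordinates, whereas the counts within a sample are dependent.

We prove the bound as stated by a shorter route that uses none of these steps. Its ingredients have precedents. Basic inequalities derived from first-order optimality are standard (Huang and Zhang, 2012; Bellec and Tsybakov, 2016). Comparison with a noiseless Lasso appears in Meinshausen and Yu (2009) and van de Geer (2018), the latter also allowing a smaller tuning parameter. Projecting the noise off a chosen subspace follows Dalalyan, Hebiri, and Lederer (2017). The pseudoinverse and union bound over the edges are as in the graph literature above and in ZZL. Our contribution is to sum the optimality inequality over three pairs and to enlarge the null space by the single direction of the noiseless solution.

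Section 2 describes the estimator and the three-point inequality. Section 3 states the theorem, Section 4 examines its implicit assumptions, and Section 5 offers some discussion. The complete proof is in the Appendix.

## 2 Model and Methodology

### 2.1 The DMNet++ Problem

Let $n,p\ge2$, and let $y_i\sim\mathrm{Mult}(N_i,\pi_i)$, $i=1,\dots,n$, be independent count vectors in $\mathbb R^p$ with arbitrary cell probabilities. This covers the DM++ model of ZZL. Stack the counts into $y\in\mathbb R^{np}$ and put $\xi=y-\mathbb Ey$. Throughout, $\|\cdot\|$ is the Euclidean norm.

Let $G$ be a fixed graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$, weights $w_{ij}>0$, and $r$ connected components. Define the difference matrix $D$, the penalty $\mathcal R$, and the log-partition function $A$ by
$$
D\theta=\big(w_{ij}(\theta_i-\theta_j)\big)_{(i,j)\in E},\qquad
\mathcal R(\theta)=\sum_{(i,j)\in E}w_{ij}\|\theta_i-\theta_j\|,\qquad
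A(\theta)=\sum_{i=1}^nN_i\log C(\theta_i),
$$
where $C(\theta_i)=\sum_{j=1}^pe^{\theta_{ij}}$. Write $\lambda_G$ for the smallest positive eigenvalue of $D^TD$.

Given a convex parameter space $\Theta$, consider the family of problems
$$
\theta(x,\tau)=\operatorname*{arg\,min}_{\theta\in\Theta}\{A(\theta)-\langle x,\theta\rangle+\tau\mathcal R(\theta)\},\qquad x\in\mathbb R^{np},\ \tau\ge0. \tag{1}
$$
After multiplication by $n$, problems (13) and (18) of ZZL belong to this family. The DMNet++ estimator is $\widehat\theta=\theta(y,n\lambda)$, and its target is $\theta^*=\theta(\mathbb Ey,0)$.

### 2.2 The Three-Point Comparison

We introduce a third member of the family, together with two differences:
$$
\bar\theta=\theta(\mathbb Ey,n\lambda/2),\qquad u=\widehat\theta-\bar\theta,\qquad v=\bar\theta-\theta^*.
$$
Both $\bar\theta$ and $v$ are nonrandom.

**Lemma 1.** *Suppose that $\Theta$ is closed and convex and that, for some $\mu>0$,*
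$$
\langle\nabla A(\theta)-\nabla A(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'\in\Theta. \tag{2}
$$
*Then*
$$
\mu\big(\|\widehat\theta-\theta^*\|^2+\|u\|^2+\|v\|^2\big)\le\langle\xi,2u+v\rangle+\frac{3n\lambda}{2}\{\mathcal R(\theta^*)-\mathcal R(\widehat\theta)\}. \tag{3}
$$

The terms $\mu\|u\|^2$, $\mu\|v\|^2$, and $\frac32n\lambda\mathcal R(\widehat\theta)$ will each absorb one piece of the noise. None of $\mu\|\widehat\theta-\theta^*\|^2$ is spent for this purpose, which is why no constant is lost.

## 3 Theory

The three conditions below are those of ZZL.

**Condition 1.** *$\Theta=\Theta_1\times\dots\times\Theta_n$, and the coordinates of every $\theta_i\in\Theta_i$ sum to zero.*

**Condition 2.** *For some $\kappa>0$, every positive eigenvalue of $\nabla^2\log C(\theta_i)$ is at least $\kappa$, for all $i$ and all $\theta_i\in\Theta_i$.*

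**Condition 3.** *For some $\underline c,\bar c>0$, all total counts $N_i$ lie in $[\underline cN,\bar cN]$.*

**Theorem 1** (Theorem 1 of ZZL). *In the setting of Section 2.1, let Conditions 1–3 hold and let*
$$
\lambda\ge\frac2n\sqrt{\frac{\bar cNp\log(|E|p)}{\lambda_G}}. \tag{4}
$$
*Then*
$$
\frac1n\|\widehat\theta-\theta^*\|^2\le\frac{3\lambda}{2\kappa\underline cN}\mathcal R(\theta^*)+\frac{\bar c}{4\kappa^2\underline c^2}\left(\frac{rp}{Nn}+\frac{\sqrt{rp\log n}}{Nn}\right) \tag{5}
$$
*with probability at least*
$$
1-\frac{2}{|E|p}-\exp\{-\min(c_1\log n,\,c_2\sqrt{rp\log n})\}, \tag{6}
$$
*where $c_1,c_2>0$ are absolute constants.*

The proof first gives a bound with no unspecified constants. For every $t>0$, with probability at least $1-2/(|E|p)-5e^{-t}$,
$$
\frac1n\|\widehat\theta-\theta^*\|^2\le\frac{3\lambda}{2\kappa\underline cN}\mathcal R(\theta^*)+\frac{\bar c}{\kappa^2\underline c^2Nn}\left\{r\Big(1-\frac1p\Big)+20\sqrt{rt}+6t\right\}. \tag{7}
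$$
Here the term $rp/4$ of (5) is replaced by a quantity smaller than $r$. Theorem 1 follows by choosing $t$. We do not optimize $c_1$ and $c_2$, and our $c_1$ is very small, so (7) is the form to use for numerical purposes.

Neither $\widehat\theta$ nor $\theta^*$ has to be an interior point of $\Theta$, and the $\pi_i$ need not correspond to a parameter in $\Theta$.

## 4 Two Examples

Section 2.1 makes explicit two assumptions that ZZL use in their proof. They treat the individual draws as independent after their equation (22), and they apply Condition 2 between $\widehat\theta$ and $\theta^*$ in their (24). We show that the statement is false if either independence or convexity is dropped. The proof of Theorem 1 does not use this section.

In both examples, take $p=2$, $N_i=N$, $\underline c=\bar c=1$, unit weights, and equality in (4). Write $\theta_i=(x_i,-x_i)$ and $d_i=y_{i1}-y_{i2}$. Node $i$ contributes the loss $N\log(2\cosh x_i)-x_id_i$, and the eigenvalue in Condition 2 is $1/(2\cosh^2x_i)$. In both cases $\mathbb Ed_i=0$, so $\theta^*=0$.

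*Dependent draws.* Let $G$ be a path, restrict to $|x_i|\le1$, and let the counts be Dirichlet-multinomial with $\pi_i\sim\mathrm{Dir}(1,1)$. Fix $n$ large enough that (6) is positive, and let $N\to\infty$. Since $n\lambda=O(\sqrt N)$, the objective divided by $N$ converges uniformly, almost surely, to
$$
\sum_i\{\log(2\cosh x_i)-x_i(2\pi_{i1}-1)\}.
$$
The unique minimizer of this limit is almost surely nonzero. The right side of (5) tends to zero, and hence so does the probability that (5) holds.

*Nonconvex parameter space.* Let the counts be multinomial with $\pi_i=(1/2,1/2)$, restrict to $x_i\in\{0,\pm2/\sqrt N\}$, and let $G$ have exactly two edges. Since $N\log\cosh(2/\sqrt N)\le2$, an isolated node has $\|\widehat\theta_i\|^2=8/N$ whenever $|d_i|>\sqrt N$. By the central limit theorem, we can fix $N$ so large that this event has probability above $0.31$ and $\kappa=0.49$ is admissible. As $n\to\infty$, the left side of (5) exceeds $2.4/N$ with probability tending to one. The right side tends to $1/(2\kappa^2N)<2.1/N$, while (6) tends to $1/2$.

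## 5 Discussion

The proof keeps optimization and probability apart. Lemma 1 holds for any differentiable $A$ satisfying (2) and any convex penalty, and the law of the counts enters only through the two tail bounds in Lemma 2 below. A version for overdispersed counts would need only replacements for those bounds, with a larger noise scale, as the first example shows. Like the original statement, Theorem 1 concerns a fixed $\lambda$ and fixed weights. Data-driven choices would make $\bar\theta$ random and require a further argument.

## A Proofs

### A.1 Proof of Lemma 1

By (2), each objective in (1) is strongly convex on the closed convex set $\Theta$, so it has a unique minimizer. Let $\theta=\theta(x,\tau)$ and $\theta'=\theta(x',\tau')$. Moving from $\theta$ toward $\theta'$ cannot decrease the first objective. Since $\mathcal R$ is convex, this gives
$$
0\le\langle\nabla A(\theta)-x,\theta'-\theta\rangle+\tau\{\mathcal R(\theta')-\mathcal R(\theta)\}.
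$$
Add the same inequality with the roles exchanged and use (2) to get
$$
\mu\|\theta-\theta'\|^2\le\langle x-x',\theta-\theta'\rangle+(\tau-\tau')\{\mathcal R(\theta')-\mathcal R(\theta)\}.
$$
For the pairs $(\widehat\theta,\theta^*)$, $(\widehat\theta,\bar\theta)$, and $(\bar\theta,\theta^*)$, the values of $(x-x',\tau-\tau')$ are $(\xi,n\lambda)$, $(\xi,n\lambda/2)$, and $(0,n\lambda/2)$. On summing the three inequalities, $\mathcal R(\bar\theta)$ cancels and (3) results. ∎

### A.2 Proof of Theorem 1

Put $\mu=\kappa\underline cN$ and $\sigma^2=\bar cN$, and let $P_0$ be the orthogonal projection onto $\ker D$.

We use the bounded differences inequality (McDiarmid, 1989). If $f$ is a function of independent variables, and changing the $m$th variable changes $f$ by at most $b_m$, then
$$
\mathbb P\Big(f-\mathbb Ef>\sqrt{t\textstyle\sum_mb_m^2/2}\Big)\le e^{-t}\quad\text{for all }t>0.
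$$
Our variables are the individual multinomial draws. Changing one draw at node $i$ moves $\xi_i$ by at most $\sqrt2$ in norm.

**Lemma 2.** *For every fixed $a\in\mathbb R^{np}$ and every $t>0$,*
$$
\mathbb P\big(|\langle a,\xi\rangle|>\sigma\|a\|\sqrt t\big)\le2e^{-t} \tag{8}
$$
*and*
$$
\mathbb P\big(\|P_0\xi\|^2>\sigma^2\{r(1-1/p)+20\sqrt{rt}+4t\}\big)\le e^{-t}. \tag{9}
$$

*Proof.* For $f=\pm\langle a,\xi\rangle$ we have $\sum_mb_m^2\le2\sum_iN_i\|a_i\|^2\le2\sigma^2\|a\|^2$, which gives (8).

The projection $P_0$ averages over each connected component $V_k$. Thus $\|P_0\xi\|^2=\sigma^2\sum_{k=1}^rY_k$, with independent summands
$$
Y_k=\frac{\|\sum_{i\in V_k}\xi_i\|^2}{\sigma^2|V_k|},\qquad
\mathbb EY_k=\frac{\sum_{i\in V_k}N_i(1-\|\pi_i\|^2)}{\sigma^2|V_k|}\le1-\frac1p.
$$
For $f=\sqrt{Y_k}$ we have $\mathbb Ef\le1$ and $\sum_mb_m^2\le2$. Hence $\mathbb P(Y_k>2+2z)\le\mathbb P(f>1+\sqrt z)\le e^{-z}$ for all $z>0$, and so
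$$
\mathbb E\big(Y_k^2e^{Y_k/4}\big)\le\int_0^\infty(2+2z)^2e^{(1+z)/2}e^{-z}\,dz=104\sqrt e<200.
$$
Since $e^z\le1+z+z^2e^z/2$ for $z\ge0$, it follows that $\mathbb Ee^{sY_k}\le\exp\{s(1-1/p)+100s^2\}$ for $0<s\le1/4$. By Markov's inequality, $\sum_kY_k\le r(1-1/p)+100rs+t/s$ with probability at least $1-e^{-t}$. Taking $s=\min(1/4,\sqrt{t/r}/10)$ gives (9). ∎

*Proof of Theorem 1.* We may take $\Theta$ closed, since by continuity passing to its closure preserves the conditions and the minimizers. The kernel of $\nabla^2\log C$ consists of the constant vectors, and by Condition 1 each block of $\theta-\theta'$ is orthogonal to them. Integrating $\nabla^2A$ along the segment from $\theta'$ to $\theta$ and using Conditions 2 and 3 gives (2). Thus (3) holds.

Let $P$ be the orthogonal projection onto $\ker D+\mathbb R\bar\theta$, and let $Q=I-P$. Both are nonrandom, and $P=P_0+qq^T$, where $q$ is a unit vector orthogonal to $\ker D$ or is zero. We bound the three pieces of
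$$
\langle\xi,2u+v\rangle=2\langle\xi,Qu\rangle+2\langle P\xi,u\rangle+\langle\xi,v\rangle.
$$

Let $B=QD^+$, where $D^+$ is the Moore–Penrose inverse. Since $Q$ annihilates $\bar\theta$ and $\ker D$, we have $Qu=Q\widehat\theta=BD\widehat\theta$. Each of the $|E|p$ columns of $B$ has norm at most $\lambda_G^{-1/2}$. Apply (8) to every column with $t=2\log(|E|p)$, and note that $\|D\widehat\theta\|_1\le\sqrt p\,\mathcal R(\widehat\theta)$. With probability at least $1-2/(|E|p)$,
$$
2\langle\xi,Qu\rangle\le2\|B^T\xi\|_\infty\|D\widehat\theta\|_1\le2\sigma\sqrt{\frac{2p\log(|E|p)}{\lambda_G}}\,\mathcal R(\widehat\theta)\le\frac{3n\lambda}2\mathcal R(\widehat\theta), \tag{10}
$$
where the last step uses (4) and $\sqrt2<3/2$.

Now fix any $t>0$. Apply (9), and apply (8) with $a=q$ and $a=v$. With probability at least $1-5e^{-t}$,
$$
2\langle P\xi,u\rangle\le\mu\|u\|^2+\frac{\|P\xi\|^2}{\mu}\le\mu\|u\|^2+\frac{\sigma^2}{\mu}\{r(1-1/p)+20\sqrt{rt}+5t\} \tag{11}
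$$
and
$$
\langle\xi,v\rangle\le\sigma\|v\|\sqrt t\le\mu\|v\|^2+\frac{\sigma^2t}{4\mu}. \tag{12}
$$
Substitute (10)–(12) into (3). The terms in $\mathcal R(\widehat\theta)$, $\|u\|^2$, and $\|v\|^2$ cancel, and division by $n\mu$ yields (7).

Finally, take $t=10^{-4}\min(p\log n,\sqrt{rp\log n})$. Then $20\sqrt{rt}+6t\le\frac14\sqrt{rp\log n}$. As $1-1/p\le p/4$, the bound (7) implies (5). It remains to put the probability in the form (6).

- If $t\ge2\log5$, then $5e^{-t}\le e^{-t/2}$, which gives (6) for any $c_1,c_2\le10^{-4}/2$.
- If $t<2\log5$, then $p\log n$ is below an absolute constant, so $(n,p)$ lies in a fixed finite set. Decrease $c_1$ so that $c_1\log n\le2/(n^2p)$ on this set. Since $|E|\le n^2$, the quantity (6) is then at most $c_1\log n-2/(|E|p)\le0$, and there is nothing to prove. ∎
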